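\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bd}{\bar d}
\newcommand{\gM}{g_{\mathrm M}}
\newcommand{\gC}{g_{\mathrm{CM}}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{Results on the Sharp First-Order Gain of Memory-Assisted Universal Coding of Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packets and small files are often shorter than the number $d$ of parameters of the model used to compress them. Beirami, Sardari and Fekri gave lower bounds on the gain in coding a sequence of length $n$ when the encoder and the decoder share $m$ earlier symbols. These bounds have no converse, need the source labels of the stored sequences, and become vacuous on large alphabets when $n\le d$. We consider a mixture of a fixed number of Markov sources of a fixed known order, drawn from Jeffreys' prior. All sequences have the same length $n\to\infty$, and the alphabet size may vary arbitrarily with $n$. We first determine the gain to first order, with a matching converse, whenever $m/d$ is bounded away from zero. For memoryless sources, $nm/d\to\infty$ suffices. The answer is expressed through the mutual information of a Poisson channel with a chi-square input. For a single source with $n$ and $m$ proportional to $d$, it is strictly larger than the earlier bound. We then show that this gain is attained in polynomial time without labels. Finally, when $m$ is of order $d$, we prove that a clustering of minimum description length also attains it.
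\end{abstract}

\section{Introduction}
A universal code learns its source while it encodes, and a short sequence leaves it little time to learn. Memory-assisted coding reduces this cost. A server and a relay store the sequences they have exchanged and use them to code the next one. Beirami, Sardari and Fekri~\cite{BSF} measured the benefit by the gain $g$, the ratio of the expected code lengths without and with memory that is guaranteed for a fraction $1-\epsilon$ of the sources. Their main results, Theorems~3 and~7 of~\cite{BSF}, are lower bounds on $g$ for a single source and for a mixture with known labels.

In~\cite{BHSF}, the redundancy with unlabeled memory was studied for parametric sources of bounded dimension $d$, and clustering was found to be optimal to first order. Batch prediction~\cite{BG1,BG2} and coding with mismatched training data~\cite{Reznik} have also been analyzed for a fixed alphabet. The motivating example of~\cite{BSF}, however, has $d=65280$ and sequences of $10$ to $100$ kB, so $n$ is not large compared with $d$. For such lengths, the order of the minimax redundancy of Markov chains without memory was found in~\cite{TJW}. For memoryless sources, the worst-case regret was found in~\cite{SW}, and Paninski~\cite{Paninski} bounded the risk of predicting one symbol by Dirichlet averages. The function $F'$ below is a Bayes risk of the kind that he considered. These works do not determine $g$.

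This paper addresses three questions for Markov sources of fixed order under Jeffreys' prior.
1) What is the gain when $n$ need not be large compared with $d$, and can any code exceed it?
2) How much of it is lost when the labels are unknown?
3) Is it attained by an efficient code, and by the minimum description length (MDL) clustering whose optimality was left open in~\cite[Sec.~V]{BSF}?

Theorem~\ref{thm:gain} answers the first two when $m/d$ is bounded away from zero. It gives $g-1$ up to a factor $1+o(1)$, and the value is the same with and without labels. Theorem~\ref{thm:sparse} covers smaller memories for memoryless sources. Section~\ref{sec:cluster} gives the efficient code and proves the optimality of MDL clustering when $m$ is of order $d$. All proofs are in the Appendix.

\section{Background and Motivation}
Logarithms are natural, and a code is a length function $l$ with $\sum_x e^{-l(x)}\le1$. Rounding to whole bits costs $O(1)$, which affects none of the results.

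Fix an order $r\ge0$, and let $\mc A$ be an alphabet of size $k\ge2$. We call $s\in\mc A^r$ a \emph{state} and $w=sa\in\mc A^{r+1}$ a \emph{word}. A source is a table $\theta(a|s)$ of positive transition probabilities. It has $d=k^r(k-1)$ parameters, and there are $\bd=k^{r+1}$ words. Let $P_\theta$ be its kernel on states, $\pi_\theta$ its stationary law and $h(\theta)$ its entropy rate. A sequence of length $n$ consists of a stationary initial state, which is also encoded, followed by $n$ symbols. Its law is $\mu_\theta$ and its entropy is $H_n(\theta)=H(\pi_\theta)+nh(\theta)$.

Let $\upsilon$ be the uniform law on states. Under the prior $\omega_0$, the rows $\theta(\cdot|s)$ are independent Dirichlet$(\frac12,\dots,\frac12)$ vectors. The Fisher determinant is $|\mc I(\theta)|=\prod_s\pi_\theta(s)^{k-1}\prod_{s,a}\theta(a|s)^{-1}$. Hence Jeffreys' prior is
\begin{equation}\label{eq:J}
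\omega_J(d\theta)=\exp\Big\{\kappa-\frac d2D(\upsilon\|\pi_\theta)\Big\}\,\omega_0(d\theta)\le e^{\kappa}\omega_0(d\theta),
\end{equation}
where $\kappa\ge0$ normalizes. Its rows are dependent when $r\geq1$.

For a set $U$ of stored sequences, let $N_U(w)$ count their transitions along the word $w$, and let $N_U(s)=\sum_aN_U(sa)$. Let $s_j$ and $w_j$ be the state and the word of the $j$th transition of a new sequence $x$, and let $N_{<j}$ count its earlier transitions. The Krichevsky--Trofimov (KT) probability~\cite{KT} primed with $U$ is
\begin{equation}\label{eq:KT}
q(x|U)=k^{-(n+r)}\prod_{j=1}^n\frac{1+2N_U(w_j)+2N_{<j}(w_j)}{1+2\big(N_U(s_j)+N_{<j}(s_j)\big)/k}.
\end{equation}
Write $q(x)=q(x|\emptyset)$. The joint KT probability $q(Y_U)$ of the sequences in $U$ is their $\omega_0$-mixture with uniform initial states, and $q(x|U)=q(Y_U,x)/q(Y_U)$.

The explicit terms of the bound in~\cite[Thm.~3]{BSF}, for a single source $\phi$, are
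\begin{equation}\label{eq:old}
1+\frac{\bar R_n+\ln\epsilon-\hat R_1}{H_n(\phi)+\hat R_1},\qquad
\bar R_n=\frac d2\ln\frac n{2\pi e}+\ln\!\int\!|\mc I|^{1/2},\qquad
\hat R_1=\frac d2\ln\Big(1+\frac nm\Big)+2\ln2 .
\end{equation}
Theorem~7 there replaces $m$ by the expected length of the matching part of the memory and adds the cost of a label. The expression $\bar R_n$ comes from an expansion at fixed $d$~\cite{CB,Atteson}. On large alphabets it equals $\frac d2\ln(n/d)+o(d)$, which is negative for $n$ well below $d$. A formula for short sequences must therefore have a different form.

\section{Gain of Memorization: Problem Setup}
Fix $K\ge1$ and a probability vector $\mb p=(p_1,\dots,p_K)$ with positive entries. The parameters $\theta^{(1)},\dots,\theta^{(K)}$ are drawn independently from $\omega_J$. Independently of them, the labels $\mb Z=(Z_0,\dots,Z_T)$ are i.i.d.\ with law $\mb p$, where $T\ge1$. Given these, the stored sequences $Y_1,\dots,Y_T$ and the new sequence $X$ are independent and have length $n$. The source of $Y_t$ is $\theta^{(Z_t)}$, and the source of $X$ is $\phi=\theta^{(Z_0)}$. Put
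\[
m=nT,\qquad \mc C=\{t\ge1:Z_t=Z_0\},\qquad m_\phi=n|\mc C|.
\]
As in~\cite{BSF}, we compare three kinds of codes.
\begin{itemize}
\item Ucomp codes use no memory.
\item UcompM codes use the memory but not the labels. We allow any use of the memory, whereas~\cite{BSF} gives this name to the code that pools it.
\item UcompCM codes use the memory and all of $\mb Z$.
\end{itemize}
The redundancy $R(l)\geq0$ of a code is its expected length, given the parameters and the labels, minus $H_n(\phi)$. For a Ucomp code $l$, a memory-assisted code $\hat l$ and a fixed $\epsilon\in(0,1)$, the gain of~\cite{BSF} is
\[
g(l,\hat l)=\E_{\mb Z}\sup\big\{z:\Prob[Q\ge z\mid\mb Z]\ge1-\epsilon\big\},\qquad
Q=\frac{H_n(\phi)+R(l)}{H_n(\phi)+R(\hat l)}.
\]
We take the most demanding definition for achievability and the most generous one for the converse:
\[
\gM=\sup_{\hat l\in\mathrm{UcompM}}\ \inf_l\ g(l,\hat l)\ \le\ \gC=\inf_l\ \sup_{\hat l\in\mathrm{UcompCM}}g(l,\hat l).
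\]

Throughout, $r,K,\mb p,\epsilon$ are fixed and $n\to\infty$. Unless otherwise stated, $k$ and $T$ are arbitrary functions of $n$, bounded or not. The symbols $o_P$ and $O_P$ denote orders in probability.

\section{Results on the Gain}
Let $G$ be chi-square with one degree of freedom. Given $G$, let $\Pi_u$ be Poisson with mean $uG$. Define
\[
F(u)=I(G;\Pi_u),\qquad c_0=\E[G\ln G]=\psi(3/2)+\ln2\approx0.7296,
\]
where $\psi$ is the digamma function.

\begin{lemma}\label{lem:F}
The function $F$ is strictly concave, $F(0)=0$, $F'(0)=c_0$, and
\[
F'(u)=\frac{\E\big[(2\Pi_u+1)\big(\psi(\Pi_u+\frac32)-\ln(\Pi_u+\frac12)\big)\big]}{2u+1}\in\Big(0,\frac1{2u+1}\Big).
\]
Moreover, $F(u)-\frac12\ln u$ decreases strictly to $0$ as $u\to\infty$.
\end{lemma}

The results are stated in terms of
\[
R^*=dF\Big(\frac nd\Big),\qquad \hat R^*=dF\Big(\frac{n+m_\phi}d\Big)-dF\Big(\frac{m_\phi}d\Big),\qquad S^*=R^*-\hat R^*\geq0.
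\]
Let $h_\epsilon$ be the $(1-\epsilon)$-quantile of $h(\theta)$ under $\omega_J$. If $k\to\infty$, then $h_\epsilon=\ln k-c_0+o(1)$ by~\eqref{eq:entropy} below.

\begin{theorem}[Gain]\label{thm:gain}
Both $\gM$ and $\gC$ equal
\[
1+\frac{\E S^*+o(R^*)}{n\,h_\epsilon}.
\]
If $m/d$ is bounded away from zero, then $\gM-1\sim\gC-1\sim\E S^*/(nh_\epsilon)$. The lower bounds are attained by the code $-\ln\hat q$ of Section~\ref{sec:cluster}. This code uses none of $\mb Z,K,\mb p$ and runs in time polynomial in $k,n,T$.
\end{theorem}

Theorem~\ref{thm:gain} rests on the following statement, which holds for all but a vanishing fraction of the sources and labels.

\begin{theorem}[Redundancy]\label{thm:red}\leavevmode
\begin{itemize}
\item[(a)] Every sequence of Ucomp codes has $R(l)\ge R^*-o_P(R^*)$, and $R(-\ln q)=R^*+o_P(R^*)$.
\item[(b)] Every sequence of UcompCM codes has $R(\hat l)\ge\hat R^*-o_P(R^*)$.
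\item[(c)] $R(-\ln\hat q)\le\hat R^*+o_P(R^*)$.
\end{itemize}
\end{theorem}

\subsection{Case $K=1$}
Here $\gM$ and $\gC$ have the same limit behavior as for any $K$, and we can compare it directly with~\eqref{eq:old}.

\begin{corollary}\label{cor:one}
Let $K=1$, $n/d\to\alpha\in(0,\infty)$ and $m/d\to\beta\in(0,\infty)$. Then, for $g=\gM$ and for $g=\gC$,
\[
(g-1)\ln k\ \longrightarrow\ \frac{F(\alpha)+F(\beta)-F(\alpha+\beta)}\alpha>0 .
\]
With~\eqref{eq:old} in place of $g$, the limit in probability is $\frac1{2\alpha}\ln\frac{\alpha\beta}{\alpha+\beta}$. This is strictly smaller for all $\alpha,\beta$, and it is negative when $\alpha\le1$.
\end{corollary}

Thus the earlier bound is what one obtains on replacing $F(u)$ by its asymptote $\frac12\ln u$.

\subsection{Case $K\ge2$}
The labels remain unnecessary even when each sequence is negligible in length compared with $d$.

\begin{corollary}\label{cor:many}
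Let $n=o(d)$, with $n\to\infty$ arbitrarily slowly, and let $m/d\to\beta\in(0,\infty]$. Then, for $g=\gM$ and for $g=\gC$, and with $F'(\infty)=0$,
\[
(g-1)\ln k\ \longrightarrow\ \sum_{i=1}^Kp_i\big[c_0-F'(p_i\beta)\big]>0 .
\]
\end{corollary}

The limit is the saving in nats per symbol. It increases to $c_0$, about $1.05$ bits, as the memory grows. The much larger gains simulated in~\cite{BSF} concern sources of low entropy, which are atypical under Jeffreys' prior.

\subsection{Case of a Small Memory}
When $m=o(d)$, Theorem~\ref{thm:gain} says only that the saving is $o(n)$. For memoryless sources we determine it.

\begin{theorem}\label{thm:sparse}
Let $r=0$ and $m=o(d)$. If $nm/d\to\infty$, then both $\gM$ and $\gC$ equal
\[
1+\big(3\ln3-2+o(1)\big)\frac{m\sum_ip_i^2}{d\ln k},
\]
and $-\ln\hat q$ attains this value. If $nm=O(d)$, no UcompCM code saves more than $O_P(1)$ nats of expected length over $-\ln q$.
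\end{theorem}

\section{Clustering Without Labels}\label{sec:cluster}
Two short sequences share a word about three times as often when they have the same source as when they do not. A single pair may share no word at all, so we combine the evidence of all pairs by a semidefinite program. The analysis of this step follows the method of Gu\'edon and Vershynin~\cite{GV} for sparse random graphs. A different, spectral approach to clustering Markov trajectories is given in~\cite{LJPY}.

Let $[T]=\{1,\dots,T\}$ and $L=\lceil30m/\bd\rceil+1$. For $t\ne u$, put
\[
A_{tu}=\sum_{w:\,N_{[T]}(w)\le L}N_{\{t\}}(w)N_{\{u\}}(w).
\]
Let $\hat\Sigma$ maximize, to within $1/n$,
\begin{equation}\label{eq:sdp}
\sum_{t\ne u}\Big(\frac{\bd}{n^2}A_{tu}-2\Big)\Sigma_{tu}
\end{equation}
over the positive semidefinite $T\times T$ matrices with nonnegative entries and unit diagonal. Define the candidate clusters $\mc C_u=\{t:\hat\Sigma_{tu}>1/2\}$ and the true clusters $\mc C_u^*=\{t\in[T]:Z_t=Z_u\}$.

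\begin{proposition}\label{prop:sdp}
Suppose that $m\asymp d$, or that $r=0$, $m=o(d)$ and $nm/d\to\infty$. Then $\sum_u|\mc C_u\triangle\mc C_u^*|=o_P(T^2)$.
\end{proposition}

For $j\ge1$, run this procedure on the first $T_j=\min\{T,\lceil jd/n\rceil\}$ stored sequences alone, and call the resulting sets $\mc C_{j,u}$. Our code is arithmetic coding with the mixture
\begin{equation}\label{eq:code}
\hat q(x)=\frac13q(x)+\frac1{3T}\sum_{u\le T}q(x|\{u\})+\frac13\sum_{j\ge1}\frac{2^{-j}}{T_j}\sum_{u\le T_j}q(x|\mc C_{j,u}).
\end{equation}
We have $T_j=T$ for $j\ge m/d$, so the mixture has polynomially many distinct terms. In the off-diagonal coordinates, the feasible set of~\eqref{eq:sdp} contains an explicit ball. The ellipsoid method~\cite{GLS} therefore finds a rational $\hat\Sigma$ deterministically in polynomial time, and the encoder and the decoder obtain the same $\hat q$.

The scheme proposed in~\cite{BSF}, following~\cite{Kont}, clusters by description length instead. The next result justifies this criterion. It concerns the global minimum, and we make no claim about local search.

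\begin{theorem}\label{thm:mdl}
Let $m\asymp d$. Let $U_1,\dots,U_K$ be a partition of $[T]$, with empty parts allowed, that minimizes $-\sum_j\ln q(Y_{U_j})$. After renumbering, it agrees with the labels on all but $o_P(T)$ sequences. Consider the code that names the best of $q(x|U_1),\dots,q(x|U_K),q(x)$, using $\ln(K+1)$ nats, and then uses it. This code satisfies Theorem~\ref{thm:red}(c) and attains the gain of Theorem~\ref{thm:gain}.
\end{theorem}

\section{Conclusion}
For Markov sources of fixed known order, we determined the memorization gain to first order for every alphabet size, provided that $m/d$ is bounded away from zero. For memoryless sources, we did so whenever $nm/d\to\infty$. In these ranges the labels are not needed, and an efficient code is optimal to first order. The results are asymptotic. At fixed $d$ they do not refine the constant-order terms of~\cite{BSF,BHSF}, and they do not cover general parametric families. We leave open a growing $K$, a bounded $n$, and the size of the saving when $r\ge1$ and $m=o(d)$.

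\appendices
\section{The Function $F$}
Let $\Phi_j(N)=\sum_{i=0}^{N-1}\ln(1+2i/j)$. Let $\mb G=(G_1,\dots,G_K)$ consist of independent copies of $G$. For $b\in\mathbb R_+^K$, write $|b|=\sum_ib_i$, and let $\Pi_b$ be Poisson with mean $b\cdot\mb G$ given $\mb G$. Define the continuous function
\[
W(b)=\E\Phi_1(\Pi_b)-\int_0^{|b|}\ln(1+2v)\,dv .
\]
For a scalar $u$, we write $W(u)$ for the case in which $b$ has a single nonzero entry $u$.

\begin{proof}[Proof of Lemma~\ref{lem:F}]
The likelihood ratio of $\Pi_u$ to $\Poi(u)$ at the point $j$ is
\begin{equation}\label{eq:lr}
\E\big[G^je^{-u(G-1)}\big]=\exp\big\{\Phi_1(j)-(j+\tfrac12)\ln(1+2u)+u\big\}.
\end{equation}
Hence $W(u)=D(\Pi_u\|\Poi(u))$. Since $\E D(\Poi(uG)\|\Poi(u))=c_0u$, we get $F(u)=c_0u-W(u)$.

The posterior of $G$ is Gamma with shape $\Pi_u+\frac12$ and rate $u+\frac12$. Its mean is $\hat G_u=(2\Pi_u+1)/(2u+1)$. Differentiating $W$ gives
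\begin{equation}\label{eq:deriv}
F'(u)=c_0-\E[G\ln(1+2\Pi_u)]+\ln(1+2u)=c_0-\E[\hat G_u\ln\hat G_u],
\end{equation}
an instance of the derivative formula of~\cite{GSV}. Realize $\Pi_u$ as a mixed Poisson process in $u$. Then $\hat G_u$ is a martingale with nonzero increments, so $F'$ is strictly decreasing.

Next, $\E[G\ln G|\Pi_u]=\hat G_u\big(\psi(\Pi_u+\frac32)-\ln(u+\frac12)\big)$ gives the stated formula for $F'$. Its bounds follow from $0<\psi(x+1)-\ln x<1/(2x)$. In particular, $F(u)-\frac12\ln u$ is strictly decreasing.

By Stirling's formula, $\Phi_1(N)=N\ln(2N)-N+\frac12\ln2+o(1)$, with a bounded remainder. For $N\sim\Poi(\lambda)$, the difference $\E[N\ln N]-\lambda\ln\lambda$ lies in $[0,1]$ and tends to $\frac12$ as $\lambda\to\infty$. Dominated convergence now gives $W(u)=c_0u-\frac12\ln u+o(1)$.
\end{proof}

We also need a comparison of $W(b)$ with its coordinates. Take $K$ Poisson counts with means $b_iG_i$, and compare them with counts whose means $b_iG$ share one factor $G$. By~\eqref{eq:lr}, the divergence of the first joint law from the second is $\sum_iW(b_i)-W(b)$. The two laws differ if two entries of $b$ are positive, because the counts with a shared factor are then correlated. Hence
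\begin{equation}\label{eq:mix}
W(b)\le\sum_iW(b_i),\quad\text{strictly if two entries of $b$ are positive.}
\end{equation}

\section{Typical Sources}
It suffices to prove each theorem along subsequences. We therefore assume that $k$, $T$, $n/d$ and $m/d$ have limits, possibly infinite. Note that $n=O(d)$ forces $k\to\infty$, and then $\bd/d\to1$. Also $R^*\ge F(n)\to\infty$ by concavity.

Let $k\to\infty$ and $c=1/40$. Put $\gamma_{sa}=k\theta(a|s)$, and let $\boldsymbol\gamma_w$ be the vector of these values for the $K$ sources. A sequence of $K$-tuples of sources is \emph{typical} if the following hold.
\begin{itemize}
\item[(i)] Each source satisfies $\sum_s\pi_\theta(s)\|P_\theta^{r+1}(s,\cdot)-\upsilon\|_1\le k^{-c}$, and hence $\|\pi_\theta-\upsilon\|_1\le k^{-c}$.
\item[(ii)] The empirical law of $(\boldsymbol\gamma_w)_w$ converges weakly to that of $\mb G$, and $\gamma\ln(1+\gamma)$ is uniformly integrable under each of its marginals.
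\item[(iii)] If $r=0$, the joint empirical moments of degree at most $3$ converge as well.
\end{itemize}
Since $H(\theta(\cdot|s))=\ln k-k^{-1}\sum_a\gamma_{sa}\ln\gamma_{sa}$, continuity of entropy shows that typical sources satisfy
\begin{equation}\label{eq:entropy}
D(\pi_\theta\|\upsilon)\to0,\qquad h(\theta)=\ln k-c_0+o(1),\qquad H_n(\theta)=(n+r)\ln k-nc_0+o(n).
\end{equation}

\begin{lemma}\label{lem:typ}
As $k\to\infty$, we have $\kappa=O(dk^{-1/5})$. There are sets of $K$-tuples, of prior probability tending to $1$, such that every sequence selected from them is typical.
\end{lemma}

Any estimate proved for all typical sequences therefore holds uniformly on these sets.

\begin{proof}
Under $\omega_0$ we can write $\gamma_{sa}=G_{sa}/\bar G_s$, where the $G_w$ are i.i.d.\ copies of $G$ and $\bar G_s=k^{-1}\sum_aG_{sa}$. For $r=0$ we have $\kappa=0$, and the law of large numbers gives the lemma. Let $r\ge1$. Let $\nu_0$ be the law of $(G_w)$, and let $\nu$ be $\nu_0$ weighted by the density in~\eqref{eq:J}. Then $\nu$ induces $\omega_J$, and $D(\nu\|\nu_0)\le\kappa$.

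\emph{Bad states and pairs.} Let $\eta$ be $k^{-1/5}$ or $k^{-1/30}$. Call a state $s$ bad if $|\bar G_s-1|>\eta$. For a pair of states $(s,s')$ and a letter $a$ occurring in neither, let $V_a$ be the product of $G_w$ over the $r+1$ words contained in the string $sas'$. These words are all distinct, also for different such letters $a$. So the $V_a$, of which there are at least $k-2r$, are i.i.d.\ under $\nu_0$, with mean $1$ and second moment $3^{r+1}$. Call the pair bad if
\[
k^{-1}\sum_a\min\{V_a,1/\eta\}<1-(3^{r+1}+2)\eta .
\]
We have $\E\min\{V_a,1/\eta\}\ge1-3^{r+1}\eta$. By Hoeffding's inequality and the chi-square tail bound, each state and each pair is bad with $\nu_0$-probability at most $e^{-k\eta^4}$ for large $k$.

Now sum over the paths $sas'$ that leave no bad state. This gives
\begin{equation}\label{eq:path}
\big(1-k^rP_\theta^{r+1}(s,s')\big)_+\le O(\eta)+\mb 1\{(s,s')\text{ bad}\}+\frac1{\eta k}\sum_{a\in\mc A}\sum_{j=0}^r\mb1\{s_j\text{ bad}\},
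\end{equation}
where $s_0,\dots,s_r$ are the states left along $sas'$.

\emph{The constant $\kappa$.} Take $\eta=k^{-1/5}$. With $\nu_0$-probability at least $\frac12$, nothing is bad. In that case~\eqref{eq:path} gives $\pi_\theta\ge(1-O(\eta))\upsilon$, so $D(\upsilon\|\pi_\theta)=O(\eta)$. Integrating~\eqref{eq:J} yields $\kappa=O(dk^{-1/5})$.

\emph{Property (i).} Take $\eta=k^{-1/30}$. We use Shearer's inequality in the following form (see~\cite{GLSS}). If $\nu_0$ is a product measure and each coordinate lies in at most $J$ sets of a family, then the divergences $D(\cdot\|\cdot)$ between the marginals of $\nu$ and $\nu_0$ on these sets sum to at most $JD(\nu\|\nu_0)$.

Each word enters the definition of badness for one of the $k^r$ states, and for at most $(r+1)k^r$ of the $k^{2r}$ pairs. In both families the average marginal divergence is thus $O(\kappa/k^r)=O(k^{4/5})$. An event of $\nu_0$-probability at most $e^{-k\eta^4}$ has $\nu$-probability at most $(D+\ln2)/(k\eta^4)$, where $D$ is the divergence on the coordinates that determine it. So the expected fractions of bad states and of bad pairs under $\nu$ are $O(k^{-1/5}\eta^{-4})=O(\eta^2)$.

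When $s,a,s'$ are uniform, each $s_j$ is uniform. Averaging~\eqref{eq:path} therefore gives
\[
\E_\nu\sum_s\upsilon(s)\|P^{r+1}_\theta(s,\cdot)-\upsilon\|_1=O(\eta).
\]
By~\eqref{eq:J}, we also have $\nu[D(\upsilon\|\pi_\theta)>\eta^2]\le e^{\kappa-d\eta^2/2}\to0$. Pinsker's and Markov's inequalities now give (i) with probability tending to $1$.

\emph{Property (ii).} Under $\nu_0^{\otimes K}$, the empirical mean of a bounded function of the $K$ variables attached to a word deviates from its expectation by a fixed amount with probability $e^{-\Omega(d)}$. Since $K\kappa=o(d)$, the same holds under $\nu^{\otimes K}$. Most states are not bad, so the weak convergence in probability carries over to $\boldsymbol\gamma_w$.

For uniform integrability, let $\xi(x)=x\min\{x,2k\}^{1/5}$ and $\lambda=\frac14(2k)^{-1/5}$. The variational formula for the divergence gives
\[
\lambda\,\E_\nu\sum_w\xi(G_w)\le\kappa+\bd\ln\E e^{\lambda\xi(G)}\le\kappa+\bd\lambda\,\E[G^{6/5}e^{G/4}]=O(\lambda d).
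\]
If $s$ is not bad, then $\gamma_{sa}^{1+c}=O(1+\xi(G_{sa}))$. For every $s$, we have $k^{-1}\sum_a\gamma_{sa}^{1+c}\le k^c$, and $k^c\eta^2\to0$. Hence $\E_\nu\,\bd^{-1}\sum_w\gamma_w^{1+c}=O(1)$. It follows that the empirical mean of $\gamma\ln(1+\gamma)$ converges in probability to $\E[G\ln(1+G)]$.

Choose the sets so that (i) holds on them and both of these convergences are uniform on them. Weak convergence together with convergence of this nonnegative mean gives the uniform integrability in (ii).
\end{proof}

\section{Counts in the Memory}
In this appendix $k\to\infty$, the sources are typical and the labels are fixed but arbitrary. Expectations are over the sequences. For $U\subseteq[T]$, define
\[
\Xi(U)=\sum_s\big|N_U(s)-n|U|k^{-r}\big|,\qquad b_i(U)=\frac n\bd\,\big|\{t\in U:Z_t=i\}\big| .
\]

\begin{lemma}\label{lem:state}
The states $s_1,\dots,s_n$ of a sequence can be coupled with states $s'_1,\dots,s'_n$ so that $\Prob[s_j\neq s'_j]\le k^{-c}$, and so that within each residue class of $j$ modulo $r+1$ the $s'_j$ are i.i.d.\ uniform. Consequently,
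\[
\E\,\Xi(U)\le2mk^{-c}+O\big(\sqrt{mk^r}\big),\qquad \E\max_U\Xi(U)\le2mk^{-c}+O\big(\sqrt{m(k^r+T)}\big).
\]
\end{lemma}

\begin{proof}
Draw $s_j'$ from $(s_{j-r-1},s_j)$ and fresh randomness, by a maximal coupling of $P_\theta^{r+1}(s_{j-r-1},\cdot)$ with $\upsilon$. For the first index of a class, couple $\pi_\theta$ with $\upsilon$. Then $s_j'$ is uniform given the past of its class, and (i) bounds the probability of a mismatch.

Do this independently for all sequences. Each mismatch changes $\Xi(U)$ by at most $2$. For the primed states of one class, the $\ell_1$ deviation is a maximum over $2^{k^r}$ sign patterns of centered sums of at most $m$ independent bounded variables. The sub-Gaussian maximal inequality, over $2^{k^r}$ or $2^{k^r+T}$ such sums, gives the two bounds.
\end{proof}

The next lemma holds simultaneously for all subsets of the memory. It can therefore be applied to clusters that depend on the data.

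\begin{lemma}\label{lem:word}
Let $m=O(d)$.
\begin{itemize}
\item[(a)] Fix $J$ and a bounded continuous function $f$ on $\mathbb R_+^K\times\mathbb Z_+^J$. Then
\[
\E\max_{U_1,\dots,U_J\text{ disjoint}}\Big|\frac1\bd\sum_wf\big(\boldsymbol\gamma_w,N_{U_1}(w),\dots,N_{U_J}(w)\big)-\E f\big(\mb G,\Pi_{b(U_1)},\dots,\Pi_{b(U_J)}\big)\Big|\to0,
\]
where the Poisson variables are independent given $\mb G$.
\item[(b)] $\E\max_U\big|\ln q(Y_U)+|U|(n+r)\ln k-\bd\,W(b(U))\big|=o(d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) After splitting the sets by label, we may assume that each $U_j$ comes from one source. Fix the sets. Following~\cite{Bill}, give each pair $(j,s)$ an infinite i.i.d.\ list of successors of $s$ under that source. Let the sequences of $U_j$ read the next entry of this list whenever they leave $s$.

Let $M_{j,s}$ be independent Poisson variables with means $n|U_j|k^{-r}$. Let $\tilde N_j(sa)$ count the letter $a$ among the first $M_{j,s}$ entries of the list. The $\tilde N_j(w)$ are independent Poisson variables with means $b(U_j)\cdot\boldsymbol\gamma_w$, and
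\begin{equation}\label{eq:couple}
\|N_{U_j}-\tilde N_j\|_1=\sum_s|N_{U_j}(s)-M_{j,s}|\le\Xi(U_j)+\sum_s|M_{j,s}-\E M_{j,s}|.
\end{equation}
Fix $\delta>0$. By Bernstein's inequality and a union bound over $2^{k^r}=e^{o(d)}$ sign patterns, the last sum exceeds $\delta d$ with probability $e^{-\Omega(d)}$. By Hoeffding's inequality, the average of $f$ at the counts $\tilde N$ deviates from its mean by $\delta$ with probability $e^{-\Omega(d)}$. By (ii), this mean tends to the expectation in the statement. The convergence is uniform in the bounded vectors $b(U_j)$, by joint continuity.

Replacing $\tilde N$ by $N$ changes the average by at most $2\|f\|_\infty\sum_j\|N_{U_j}-\tilde N_j\|_1/\bd$. So, for a constant $C$ independent of $\delta$, the event
\[
\{\max_U\Xi(U)\le\delta d,\ \text{and the deviation for these sets exceeds }C\delta\}
\]
has probability $e^{-\Omega(d)}$, uniformly in the sets. This event depends on the memory only. There are $e^{O(T)}=e^{o(d)}$ choices of sets, because $T=O(d/n)$. Finally, $\max_U\Xi(U)=o_P(d)$ by Lemma~\ref{lem:state}. This proves convergence in probability, and the deviations are bounded.

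(b) By~\eqref{eq:KT},
\[
\ln q(Y_U)+|U|(n+r)\ln k=\sum_w\Phi_1(N_U(w))-\sum_s\Phi_k(N_U(s)).
\]
Fix an integer $\Lambda>\sup m/\bd$, and write $\Phi_1(N)=\Phi_1(\min\{N,\Lambda\})+\tau(N)$. Part (a) handles the bounded term. The function $\tau$ is nonnegative and nondecreasing, so its sum is largest for $U=[T]$.

Apply~\eqref{eq:couple} to the $K$ true clusters and add the counts. By Lemma~\ref{lem:state}, this gives Poisson counts $\tilde N$ with $\E\|N_{[T]}-\tilde N\|_1=O(dk^{-c})$. Since
\[
\tau(N)\le\tau(\tilde N)+|N-\tilde N|\ln(1+2m)\qquad(N\le m),
\]
we may replace $N_{[T]}$ by $\tilde N$ at a cost of $o(d)$. Now $\E\tau(\Poi(\lambda))\le\lambda\ln(1+2\lambda)$, and the left side tends to $0$ as $\Lambda\to\infty$, uniformly for bounded $\lambda$. By (ii), $\limsup\bd^{-1}\sum_w\E\tau(\tilde N(w))$ tends to $0$ as $\Lambda\to\infty$. So does $\sup_U\E\tau(\Pi_{b(U)})$. Hence the first sum is $\bd\,\E\Phi_1(\Pi_{b(U)})+o(d)$ in the required sense.

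The increments of $\Phi_k$ are at most $\ln(1+2\Lambda)$ up to $\Lambda k$, and at most $\ln(1+2m)$ up to $m$. Also, $\sum_s(N_U(s)-\Lambda k)_+\le\Xi([T])$. So the second sum differs from $k^r\Phi_k(\lfloor n|U|k^{-r}\rfloor)$ by at most
\[
\big(\max_U\Xi(U)+k^r\big)\ln(1+2\Lambda)+\Xi([T])\ln(1+2m),
\]
whose mean is $o(d)$. A Riemann sum gives $k^r\Phi_k(\lfloor n|U|k^{-r}\rfloor)=\bd\int_0^{|b(U)|}\ln(1+2v)\,dv+o(d)$.
\end{proof}

Let $B_t(\theta)=D(\mu_\theta^{\otimes t}\|q)$ be the total KT redundancy on $t$ sequences from $\theta$. Lemma~\ref{lem:word}(b) and~\eqref{eq:entropy} give, for typical $\theta$,
\begin{equation}\label{eq:total}
B_t(\theta)=dF(nt/d)+o(d)\qquad\text{whenever }nt=O(d).
\end{equation}
For $n=o(d)$ we need an error term of smaller order.

\begin{lemma}\label{lem:short}
Let $m=O(d)$, $n=o(d)$ and $\phi=\theta^{(i)}$. Put $\rho_i(b)=c_0-\E[G_i\ln(1+2\Pi_b)]+\ln(1+2|b|)$. Then
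\[
D\big(\mu_\phi\|q(\cdot|U)\big)\le n\rho_i(b(U))+o_P(n)\qquad\text{uniformly in }U,
\]
and $B_1(\phi)\le nc_0+o(n)$.
\end{lemma}

The function $\rho_i$ is continuous. By~\eqref{eq:deriv}, it equals $F'(b_i)$ when the other entries of $b$ vanish.

\begin{proof}
Let $N_X$ denote the counts of $X$. By~\eqref{eq:KT},
\[
-\ln q(X|U)-(n+r)\ln k\le\sum_{j=1}^n\Big[\ln\Big(1+\frac{2N_U(s_j)}k\Big)+\ln\Big(1+\frac{2N_X(s_j)}k\Big)-\ln\big(1+2N_U(w_j)\big)\Big].
\]
Take expectations over $X$. In the first and third terms, replacing $\pi_\phi$ by $\upsilon$ costs $O(nk^{-c}\ln k)$. By Jensen's inequality, the first term then contributes at most $n\ln(1+2|b(U)|)$.

The third term becomes $-n\bd^{-1}\sum_w\gamma^{(i)}_w\ln(1+2N_U(w))$. Truncate both nonnegative factors, apply Lemma~\ref{lem:word}(a), and let the truncation level grow. The contribution is at most $-n\E[G_i\ln(1+2\Pi_{b(U)})]+o_P(n)$, uniformly in $U$.

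The second term sums to $\sum_sN_X(s)\ln(1+2N_X(s)/k)$. The summand has increments $O(\ln k)$, so passing to the counts $N'$ of the primed states costs $O(nk^{-c}\ln k)$. What remains is at most
\[
\frac2k\,\E\sum_sN'(s)^2\le\frac{2(r+1)}k\Big(n+\frac{n^2}{k^r}\Big)=o(n).
\]
Now subtract the entropy in~\eqref{eq:entropy}. For $U=\emptyset$, the first and third terms are absent, which gives the bound on $B_1$.
\end{proof}

\section{Converse}\label{app:conv}
We prove Theorem~\ref{thm:red}(b). The lower bound in (a) is the same argument with $t=0$ below. Conditioning the prior on the set where a code does well is the device of~\cite{MF}.

Suppose that, for some $\delta>0$, the event $R(\hat l)\le\hat R^*-\delta R^*$ has probability at least $2\delta$ along a subsequence. By Fubini's theorem, we can fix the labels and the other $K-1$ sources so that the event holds for all $\phi$ in a set $\Omega$ with $\omega_J(\Omega)\ge\delta$. If $k\to\infty$, Lemma~\ref{lem:typ} lets us take $\Omega$ to consist of typical sources.

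Draw $\phi$ from $\omega_\Omega=\omega_J(\cdot|\Omega)$. Let $I_j$ be the mutual information between $\phi$ and $j$ sequences drawn from it, and let $t=|\mc C|$. The other stored sequences are independent of $\phi$, of $X$ and of $Y_{\mc C}$. By Kraft's inequality, the average redundancy is therefore at least $I(\phi;X|Y_{\mc C})=I_{t+1}-I_t$. We reach a contradiction by showing that
\begin{equation}\label{eq:goal}
I_{t+1}-I_t\ge\hat R^*-o(R^*).
\end{equation}

\emph{Case $n=O(d)$.} If $nt/d\to\infty$, then $\hat R^*\le nF'(nt/d)=o(R^*)$, and~\eqref{eq:goal} is trivial. So we may assume that $nt/d\to u<\infty$. Let $M_j$ be the $\omega_\Omega$-mixture on $j$ sequences, where $nj=O(d)$. By data processing and~\eqref{eq:entropy},
\[
D(M_j\|q)\le D(\omega_\Omega\|\omega_0)+j\sup_\Omega D(\pi_\phi\|\upsilon)\le\kappa+\ln(1/\delta)+o(j)=o(d).
\]
Since $I_j=\E B_j(\phi)-D(M_j\|q)$, equation~\eqref{eq:total} gives $I_j=dF(nj/d)+o(d)$. This proves~\eqref{eq:goal} when $n\asymp d$.

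Let $n=o(d)$. The increments of $I_j$ are nonincreasing, because the sequences are conditionally i.i.d. For fixed $v>0$ and $j=\lceil vd/n\rceil$, we get
\[
I_{t+1}-I_t\ge\frac{I_{t+j}-I_t}j=n\,\frac{F(u+v)-F(u)}v+o(n).
\]
Let $v\to0$. Since $\hat R^*=nF'(u)+o(n)$ and $R^*\sim c_0n$, this proves~\eqref{eq:goal}.

\emph{Case $x=n/d\to\infty$.} Here $R^*\sim\frac d2\ln x$. If $t\ge1$, Lemma~\ref{lem:F} gives $\hat R^*\le\frac d2\ln2=o(R^*)$, and~\eqref{eq:goal} is trivial. For $t=0$ we bound $I_1$ by estimating the source, as in~\cite{Rissanen}.

Fix $\eta\in(0,1)$, and put $j=\lceil kx^{1-\eta/2}\rceil=o(nk^{-r})$. The expected fraction of states that $X$ leaves fewer than $j$ times tends to $0$. For $k\to\infty$ this follows from Lemma~\ref{lem:state}. For fixed $k$ it follows from the ergodic theorem, dominated convergence and $\omega_\Omega\le\omega_J/\delta$.

Let $\hat\theta_s$ be the empirical law of the first $j$ successors of $s$ in $X$, or the uniform law if there are fewer. For the first $j$ entries of an i.i.d.\ list, the expected value of $\|\sqrt{\hat\theta_s}-\sqrt{\phi(\cdot|s)}\|_2^2$ is at most $k/j\le x^{-1+\eta/2}$. Put $\varrho=x^{-(1-\eta)/2}$. Let $\mc E$ be the event that this distance is at most $\varrho$ for at least $(1-\eta)k^r$ states. By Markov's inequality, $\Prob[\mc E]\to1$.

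Under $\omega_0$, the vectors $\sqrt{\theta(\cdot|s)}$ are independent and uniform on the positive part of the unit sphere in $\mathbb R^k$. There a ball of radius $\varrho$ has probability at most $(C\varrho)^{k-1}$, for an absolute constant $C$. So if $\phi$ and $X$ were independent with the same marginals, $\mc E$ would have probability at most
\[
\delta^{-1}e^\kappa2^{k^r}(C\varrho)^{(1-\eta)d}.
\]
Whether or not $k$ is fixed, $\kappa=O(d)$. Data processing gives $I_1\ge((1-\eta)^2-o(1))\frac d2\ln x$. Letting $\eta\to0$ proves~\eqref{eq:goal}.\qed

\section{Clustering}
\begin{proof}[Proof of Proposition~\ref{prop:sdp}]
We prove the claim for typical sources and arbitrary fixed labels. The first step is to find numbers $\lambda_{ij}$, with $\lambda_{ii}\ge5/2$ and $\lambda_{ij}\le1$ for $i\ne j$, such that
\begin{equation}\label{eq:cut}
\max_{U,V\text{ disjoint}}\Big|\sum_{t\in U,\,u\in V}\Delta_{tu}\Big|=o_P(T^2),\qquad\Delta_{tu}=\frac\bd{n^2}A_{tu}-\lambda_{Z_tZ_u}\ \ (t\ne u),\qquad\Delta_{tt}=0.
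\end{equation}

Let $m\asymp d$. We may assume that $L$ is constant. With $\Pi=\Pi_{b([T])}$, put $\lambda_{ij}=\E[G_iG_j\mb1\{\Pi\le L-2\}]$. For $i\ne j$, we have $\lambda_{ij}\le1$. Since $\E G^2=3$ and $\E G^3=15$,
\[
\lambda_{ii}\ge3-\frac{\E[G_i^2\Pi]}{L-1}\ge3-\frac{15m/\bd}{L-1}\ge\frac52 .
\]
Apply Lemma~\ref{lem:word}(a) to $U$, $V$ and the rest of the memory, with $f=N_1N_2\mb1\{N_1+N_2+N_3\le L\}$. Given $\mb G$, the Poisson expectation of $f$ is $(b(U)\cdot\mb G)(b(V)\cdot\mb G)\Prob[\Pi\le L-2|\mb G]$. Hence, uniformly,
\[
\sum_{t\in U,\,u\in V}A_{tu}=\frac{n^2}\bd\sum_{t\in U,\,u\in V}\lambda_{Z_tZ_u}+o_P(d).
\]
This is~\eqref{eq:cut}, because $d/n\asymp T$.

Now let $r=0$, $m=o(d)$ and $nm/d\to\infty$, so that $L=2$. Put $\lambda_{ii}=3$ and $\lambda_{ij}=1$ for $i\neq j$. By additivity, we may assume that each of $U$ and $V$ comes from one source. Let $J$ be the number of letters that occur in both. Then $J$ differs from $\sum_{t\in U,u\in V}A_{tu}$ by at most the number of letters occurring three or more times in the whole memory. By (iii), that number has mean $O(m^3/k^2)=o(m^2/k)$.

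Replace the two sample sizes by independent Poisson variables with the same means. The count $J$ is monotone in the samples, and an integer mean is a median of the Poisson law. So each tail probability of $J$ is at most $4$ times the corresponding tail after the replacement. After the replacement, $J$ is a sum of independent indicators. By (iii), its mean is
\[
\frac{n^2}k\sum_{t\in U,\,u\in V}\lambda_{Z_tZ_u}+o(m^2/k).
\]
By Bernstein's inequality, a deviation of $\delta m^2/k$ has probability $e^{-\Omega(m^2/k)}$. Since $m^2/k=T\cdot nm/k$ and $nm/k\to\infty$, a union bound over the $3^T$ pairs of sets gives~\eqref{eq:cut}.

It remains to deduce the proposition. Let $I$ be a uniformly random subset of $[T]$. For arbitrary $U$ and $V$, the sum of $\Delta$ over $U\times V$ is $4$ times the mean of its sum over $(U\cap I)\times(V\setminus I)$. So~\eqref{eq:cut} extends to all pairs of sets, and then to $\max_{y,z\in\{\pm1\}^T}|y^\top\Delta z|$. By Grothendieck's inequality (see~\cite{GV}), $|\langle\Delta,\Sigma\rangle|$ is at most an absolute constant times this maximum, for every positive semidefinite $\Sigma$ with unit diagonal.

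The matrix $\Sigma^*_{tu}=\mb1\{Z_t=Z_u\}$ is feasible, and $0\le\hat\Sigma_{tu}\le1$. Therefore
\[
\frac12\sum_{t,u}|\Sigma^*_{tu}-\hat\Sigma_{tu}|\le\sum_{t\ne u}(\lambda_{Z_tZ_u}-2)(\Sigma^*_{tu}-\hat\Sigma_{tu})\le\frac1n+|\langle\Delta,\Sigma^*-\hat\Sigma\rangle|=o_P(T^2).
\]
Each element of $\mc C_u\triangle\mc C_u^*$ contributes at least $\frac12$ to the sum of absolute values.
\end{proof}

We use the proposition in the following form. For some $\eta\to0$, with probability tending to $1$,
\begin{equation}\label{eq:good}
|\mc C_u\triangle\mc C_u^*|\le\eta T\quad\text{for all but $\eta T$ indices }u.
\end{equation}
When $T$ is bounded, this means that all clusters are exact.

\section{Achievability}\label{app:ach}
We prove Theorem~\ref{thm:red}(c) and the upper bound in (a). We first bound the redundancy given the memory, which is $D(\mu_\phi\|\hat q)$. If a group of components has total weight $v$ in~\eqref{eq:code}, convexity bounds this redundancy by $\ln(1/v)$ plus their weighted average redundancy. In particular, it is always at most $B_1(\phi)+\ln3$. In each case below, $B_1(\phi)\le R^*+o(R^*)$. Hence an event of vanishing probability for the memory costs only $o(R^*)$. Write $i=Z_0$, and take the sources to be typical in the first two cases.

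\emph{Case $n=o(d)$.} Lemma~\ref{lem:short} gives the bound on $B_1$. Let $m/d\to\beta\in[0,\infty]$. If $\beta=0$, then $\hat R^*=R^*-o(R^*)$, and nothing more is needed.

Otherwise fix $j$. Then $T_j\to\infty$ and $nT_j/d\to\beta_j=\min\{j,\beta\}$. A fraction $p_i+o_P(1)$ of the first $T_j$ labels equal $i$. By~\eqref{eq:good}, with probability tending to $1$, at least $p_iT_j/2$ of the sets $\mc C_{j,u}$ differ from $\mc C\cap[T_j]$ in $o(T_j)$ elements. Their total weight is at least $2^{-j}p_i/6$. By Lemma~\ref{lem:short}, each has redundancy at most $nF'(p_i\beta_j)+o_P(n)$. Since $\hat R^*=nF'(p_i\beta)+o_P(n)$, letting $j\to\infty$ proves (c).

\emph{Case $n/d\to\alpha\in(0,\infty)$.} Equation~\eqref{eq:total} gives the bound on $B_1$. Fix $j$, so that $T_j$ is bounded, and let $t=|\mc C\cap[T_j]|$. With probability tending to $1$ the clusters are exact. Then $q(\cdot|\mc C\cap[T_j])$ has weight bounded away from zero in $\hat q$, also when $t=0$. Its redundancy is nonnegative and has mean $B_{t+1}-B_t$. By~\eqref{eq:total},
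\[
R(-\ln\hat q)\le d\big[F((t+1)\alpha)-F(t\alpha)\big]+o(d).
\]
If $T_j=T$, this is (c). Otherwise $T_j\ge j/(2\alpha)$ for large $n$. The bracket is at most $1/(2t)$ by Lemma~\ref{lem:F}. Choosing $j$ large makes it arbitrarily small with probability arbitrarily close to $1$, which proves (c).

\emph{Case $n/d\to\infty$.} For a string of $N$ letters, the ratio of its maximum memoryless likelihood to its KT probability is at most $\prod_{j<N}(2j+k)/(2j+1)$; see~\cite[Ch.~6]{CS}. The factors with $j<k$ have product $e^{O(k)}$. For $j\geq k$, the logarithm of a factor is at most $(k-1)/(2j+1)$. So the logarithm of the ratio is at most $\frac{k-1}2\ln(1+N/k)+O(k)$.

Sum over the states and use concavity. For every source,
\[
B_1,B_2\le\frac d2\ln(n/d)+O(d)=R^*+o(R^*).
\]
This settles (c) when $m_\phi=0$. When $m_\phi>0$, the components $q(\cdot|\{u\})$ with $u\in\mc C$ give
\[
R(-\ln\hat q)\le\ln(3m/m_\phi)+B_2(\phi)-B_1(\phi).
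\]
The first term is $O_P(1)$. Appendix~\ref{app:conv} shows that $B_1(\phi)\ge R^*-o_P(R^*)$. So the right side is $o_P(R^*)$.\qed

\section{The Gain}\label{app:gain}
\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Put $\delta_n=R^*/(n\ln k)$. It tends to $0$, since $R^*\le c_0n$ always and $R^*=o(n)$ for fixed $k$. We have $H_n(\phi)=nh(\phi)+O(\ln k)$. If $k\to\infty$, then $h(\phi)/\ln k\to1$ in probability. If $k$ is fixed, $h$ is positive and continuous on a connected set where the prior density is positive. Its law then has an interval as support, so its quantile function is continuous.

Theorem~\ref{thm:red} gives
\begin{align*}
Q&\ge1+\frac{S^*}{nh(\phi)}-o_P(\delta_n)&&\text{for $\hat l=-\ln\hat q$ and any sequence of codes $l$,}\\
Q&\le1+\frac{S^*}{nh(\phi)}+o_P(\delta_n)&&\text{for $l=-\ln q$ and any sequence of codes $\hat l$.}
\end{align*}
Given $\mb Z$, the number $S^*\in[0,R^*]$ is fixed and $\phi$ has law $\omega_J$. So, outside a set of label vectors of vanishing probability, the quantile in the definition of $g$ obeys the same two bounds, with $h_\epsilon$ in place of $h(\phi)$ and an error $o(\delta_n)$.

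For the remaining label vectors we use three facts. Redundancies are nonnegative, $\hat q\ge q/3$, and $B_1(\phi)\le2R^*$ with probability tending to $1$. They bound the quantile below by $1-O(\delta_n)$ in the first case, and above by $1+O(\delta_n)$ in the second. Averaging over $\mb Z$ proves the formula.

Now let $m/d$ be bounded away from zero, and put $p=\min_ip_i$. With probability at least $p/2$, we have $m_\phi\ge pm/2$, and hence also $m_\phi\geq n$. On this event, $S^*/R^*$ is bounded away from zero. For bounded $n/d$, this follows from the strict decrease of $F'$ and
\[
S^*=d\int_0^{n/d}\big[F'(u)-F'(u+m_\phi/d)\big]\,du .
\]
For $n/d\to\infty$, it follows from $\hat R^*\le\frac d2\ln2$. Thus $\E S^*\asymp R^*$.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:one} and~\ref{cor:many}]
The limits of $g$ follow from Theorem~\ref{thm:gain}, with the law of large numbers for the labels in Corollary~\ref{cor:many}. For the comparison with~\eqref{eq:old}, equation~\eqref{eq:J} gives
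\[
\int|\mc I|^{1/2}=e^{-\kappa}k^{-rd/2}\big(\Gamma(\tfrac12)^k/\Gamma(\tfrac k2)\big)^{k^r}.
\]
By Stirling's formula and Lemma~\ref{lem:typ}, $\bar R_n=\frac d2\ln(n/d)+o(d)$. This gives the stated limit of~\eqref{eq:old}. With $f(u)=F(u)-\frac12\ln u$, the two limits differ by $[f(\alpha)+f(\beta)-f(\alpha+\beta)]/\alpha$. This is positive, because $f$ is positive and decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdl}]
Consider the continuous function
\[
\Psi(b^1,\dots,b^K)=\sum_iW\Big(\sum_jb_i^j\Big)-\sum_jW(b^j).
\]
On scalars, $W(u)=c_0u-F(u)$ is strictly convex and $W(0)=0$, so it is strictly superadditive. Together with~\eqref{eq:mix}, this shows that $\Psi\ge0$. Equality holds only if the matrix $(b_i^j)$ has at most one nonzero entry in each row and each column.

Compare the minimizing partition with the true one, using Lemma~\ref{lem:word}(b). This gives $\Psi(b(U_1),\dots,b(U_K))=o_P(1)$. By compactness, the matrix $(b_i(U_j))$ is within $o_P(1)$ of a matrix of the form just described. So only $o_P(d/n)=o_P(T)$ sequences are misclassified.

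The length of the code is at most $\ln(K+1)$ plus that of any of its $K+1$ candidates. These include $q$, and $q(\cdot|U_j)$ for a part $U_j$ that differs from $\mc C$ in $o_P(T)$ elements. The first two cases of Appendix~\ref{app:ach} now apply with the whole memory in place of $[T_j]$. The proof of Theorem~\ref{thm:gain} then applies with $\ln(K+1)$ in place of $\ln3$.
\end{proof}

\section{Small Memories}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $\sigma=nm/k$ and $c_1=3\ln3-2$. For typical $\phi$, property (iii) gives $\sum_a\phi_a^2\sim3/k$ and $\sum_a\phi_a^3=O(k^{-2})$. For integers $N\geq0$,
\[
\Big(N-\binom N2\Big)\ln3\le\ln(1+2N)\le N\ln3 .
\]
So, after $j\le2m$ symbols from $\phi$, the expected saving of the KT code over $\ln k$ on the next symbol is
\[
\sum_a\phi_a\,\E\ln\big(1+2\,\mathrm{Bin}(j,\phi_a)\big)-\ln(1+2j/k)=(c_1+o(1))\,j/k,
\]
uniformly in $j$. Summing over the symbols of $X$, we obtain
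\begin{equation}\label{eq:sparse}
\E[-\ln q(X)]=n\ln k-O(n^2/k),\qquad R(-\ln q)-R(-\ln q(\cdot|\mc C))=c_1nm_\phi/k+o(\sigma).
\end{equation}

\emph{Converse.} For $r=0$ we have $\omega_J=\omega_0$. So $q(\cdot|\mc C)$ is the conditional law of $X$ given the memory and the labels. For every code $\hat l$ and every $v>0$,
\begin{equation}\label{eq:MF}
\Prob\big[R(\hat l)\le R(-\ln q(\cdot|\mc C))-v\ \big|\ \mb Z\big]\le e^{-v}.
\end{equation}
This is the argument of~\cite{MF}. The ratio $e^{-\hat l}/q(X|\mc C)$ has mean at most $1$ by Kraft's inequality. By Jensen's inequality, its mean given the parameters is at least $e^v$ on the event in~\eqref{eq:MF}. The same bound holds for Ucomp codes, with $q$ in place of $q(\cdot|\mc C)$. Equations~\eqref{eq:sparse} and~\eqref{eq:MF} bound the saving over $-\ln q$ by $c_1nm_\phi/k+o_P(\sigma)+O_P(1)$. This proves the claim for $nm=O(d)$.

\emph{Achievability.} Let $\sigma\to\infty$. Here $T_1=T$ for large $n$, and~\eqref{eq:good} holds with probability tending to $1$. Let $\Gamma=\sum_a\phi_aN_{\mc C}(a)$. By the Cauchy--Schwarz inequality,
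\[
\E(n\Gamma)^2\le n^2m^2\sum_a\phi_a^3=O(\sigma^2).
\]
Hence $n\Gamma$ has expectation $o(\sigma)$ on any event of vanishing probability.

Suppose first that $T$ is bounded. On~\eqref{eq:good}, the component $q(\cdot|\mc C)$ has weight bounded away from zero. On the complement we use $q$. Since $q(x|\mc C)/q(x)\le\prod_j(1+2N_{\mc C}(x_j))$, this costs at most $2n\Gamma$ more than using $q(\cdot|\mc C)$, given the memory. Thus $R(-\ln\hat q)\le R(-\ln q(\cdot|\mc C))+o(\sigma)$.

Now let $T\to\infty$, so that $n^2/k=o(\sigma)$. With probability tending to $1$, the sets $U=\mc C_u$ with $|U\triangle\mc C|\le\eta T$ have total weight bounded away from zero. Let $\phi\langle U\rangle$ be the $\phi$-probability of the set of letters occurring in $U$. By~\eqref{eq:KT}, the expected saving of $q(\cdot|U)$ over $n\ln k$, given the memory, is at least
\[
n\,\phi\langle U\rangle\ln3-2n(m_\phi+\eta m+n)/k .
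\]
At most $\eta m$ symbols of $\mc C$ are missing from $U$. By the Cauchy--Schwarz inequality, for all these sets $U$,
\[
\phi\langle U\rangle\ge\phi\langle\mc C\rangle-\Big(\eta m\sum_a\phi_a^2N_{\mc C}(a)\Big)^{1/2}.
\]
The square root has mean $O(\sqrt\eta\,m/k)$. Moreover, $\E\phi\langle\mc C\rangle=(3+o(1))m_\phi/k$ and $\phi\langle\mc C\rangle\le\Gamma$. On the exceptional event we again use $q$, at a cost of $o(\sigma)$.

In both cases, the saving of $\hat q$ over $q$ is at least $c_1nm_\phi/k-o_P(\sigma)$.

\emph{The gain.} We repeat the quantile argument of Appendix~\ref{app:gain} with $\delta_n=\sigma/(n\ln k)$. The expected length of $-\ln q$ is $(1+o_P(1))n\ln k$, and no Ucomp code improves on it by more than $O_P(1)$. The exceptional label vectors are controlled by $\hat q\ge q/3$ and by~\eqref{eq:sparse} and~\eqref{eq:MF}, which hold for every $\mb Z$. Since $\E m_\phi=m\sum_ip_i^2$, the formula follows.
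\end{proof}

\end{document}
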